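\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\negl}{O(\alpha^\infty)}

\begin{document}

\title[The cost of controlling the Burgers-alpha model]{Null control of the Burgers-alpha model at polynomial cost for large data and small alpha}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\footnotesize
{\bf Abstract.}
We study the viscous Burgers-$\alpha$ system on a bounded interval, with Dirichlet conditions and a control supported in an arbitrary subinterval. The limit system, $\alpha=0$, is not globally null controllable in small time, and the nonlocal term carries the effect of the control to a distance $d$ only with a factor $e^{-d/\alpha}$. Nevertheless we prove that, for every $T>0$ and every sufficiently small $\alpha$, any initial state in $H^1_0$ bounded by $1/\alpha$ can be driven to zero at time $T$ by a control bounded by a fixed power of $1/\alpha$. Conversely, for a fixed initial state that does not vanish identically outside the control domain and for small $T$, the cost is at least $c/\alpha$ as $\alpha\to0^+$. In that case the cost therefore blows up at a polynomial rate. The optimal exponent is not determined.
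\end{quote}

\section{Introduction and main results}

Fix $L>0$, $T>0$ and a control domain $(a,b)$, with $0<a<b<L$. For $\alpha>0$, the controlled Burgers-$\alpha$ system is
\begin{equation}\label{Ba}
\left\{\begin{array}{lll}
y_t-y_{xx}+zy_x=v1_{(a,b)}&\text{in}&(0,L)\times(0,T),\\
z-\alpha^2z_{xx}=y&\text{in}&(0,L)\times(0,T),\\
y=z=0&\text{on}&\{0,L\}\times(0,T),\\
y(\cdot,0)=y_0&\text{in}&(0,L).
\end{array}\right.
\end{equation}
It belongs to the family of Holm and Staley \cite{HS} and is a one-dimensional version of the Leray-$\alpha$ model of turbulence. For $\alpha=0$ it is the viscous Burgers equation.

Throughout the paper, $\|\cdot\|_\infty$ is the supremum norm, $y(t)$ stands for $y(\cdot,t)$, and $C$, $c$ are positive constants independent of $\alpha$. For $y_0\in H^1_0(0,L)$, the \emph{cost of null controllability} is
\[
\mathcal K_\alpha(y_0,T)=\inf\{\|v\|_\infty:\ \text{the solution to \eqref{Ba} satisfies } y(T)=0\}\in[0,+\infty].
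\]

Araruna, Fern\'andez-Cara and Souza \cite{AFS} proved that $\mathcal K_\alpha(y_0,T)$ is bounded uniformly in $\alpha$ when $y_0$ is small, and that the controls then converge, along a subsequence, to a null control of the Burgers equation. They obtained similar results for the Leray-$\alpha$ system in \cite{AFS2}. Large data behave differently, since the Burgers equation is not globally null controllable in small time \cite{FCG,GI}. Global results become available when a force acting on the whole interval is added to boundary controls; see Marbach \cite{Mar} for Burgers and Ara\'ujo, Fern\'andez-Cara and Souza \cite{ArFS} for Burgers-$\alpha$.

For \eqref{Ba} itself, it is shown in \cite[Section 6.2]{AFS} that a given large datum can be controlled if $\alpha$ is large. It is also observed there that, as $\alpha$ decreases to zero, either controllability is lost or the cost becomes unbounded. The purpose of this paper is to find out what happens for small $\alpha$, which is the regime where the model is meant to be used.

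There is a natural guess. The values of $y$ in $(a,b)$ contribute to $z$ at a distance $d$ from $(a,b)$ with a factor $e^{-d/\alpha}$. Thus one expects that only exponentially large controls can overcome the obstruction present in the Burgers equation. Our main result shows that this guess is wrong.

\begin{thm}\label{T1}
For every $T>0$ there exists $\alpha_0=\alpha_0(a,b,L,T)>0$ with the following property. If $0<\alpha\le\alpha_0$, $y_0\in H^1_0(0,L)$ and $\|y_0\|_\infty\le1/\alpha$, there is a control $v$ such that the solution to \eqref{Ba} satisfies $y(T)=0$ and
\[
\|v\|_\infty\le\alpha^{-3000}.
\]
Moreover, $|v(x,t)|\le C$ for $t\ge C\alpha^{600}$, where $C=C(a,b,L,T)$.
\end{thm}

In particular, any datum in $H^1_0(0,L)$ is null controllable in any time as soon as $\alpha$ is small enough. We have not tried to reduce the exponent. What matters is that it depends neither on the datum, nor on the time, nor on the control domain. The second result shows that a power of $1/\alpha$ is needed.

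\begin{thm}\label{T2}
Assume that $y_0\in H^1_0(0,L)$ does not vanish identically in $(0,a)\cup(b,L)$. There exist $T_0>0$ and $c>0$ such that
\[
\liminf_{\alpha\to0^+}\ \alpha\,\mathcal K_\alpha(y_0,T)\ge c\qquad\text{for every }T\in(0,T_0].
\]
\end{thm}

For such $y_0$ and $T$, $\log\mathcal K_\alpha(y_0,T)$ is therefore of exact order $\log(1/\alpha)$. We are not aware of any earlier rate for this cost.

Let us describe the proof of Theorem \ref{T1}. Let $Y$ be a primitive of $y$. For the Burgers equation, $e^{-Y/2}$ is a positive solution of the heat equation away from the control, and this positivity is the obstruction \cite{GI}; see also \cite{LTZ}. To remove it, we dig deep wells in $Y$ at points spread over the whole interval.

As in Coron's return method \cite{Cor}, we first create a fast outward flow. Inside $(a,b)$ we then put in this flow finitely many very narrow packets of zero mean, each with a steep increasing front at its center. Such fronts violate the entropy condition, but they persist in the inviscid Burgers-$\alpha$ equation \cite{BF2}. The width $p$ of a packet obeys essentially $p'=cp^2$. Hence the packet travels almost unnoticed, and opens abruptly at a time and a place that we choose. It leaves a well whose depth is governed by the initial steepness of the front. A degree argument shows that the depths can be balanced so exactly that, without further control, the state enters the ball where the local result of \cite{AFS} applies.

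To follow the solution from a very large amplitude down to a small one, we need a comparison with the Burgers equation that does not deteriorate exponentially with the amplitude. We obtain it by placing $Y$ near an exact subsolution and an exact supersolution of the viscous Hamilton--Jacobi equation. The subsolution comes from the well-known conservative form of the equation. The supersolution contains a localized Hilbert transform of $y$. It is related to the fact, used by Castro, C\'ordoba and Gancedo \cite{CCG}, that the Hilbert transform is monotone along the characteristics of the inviscid Burgers equation. For earlier work on the limit $\alpha\to0^+$ without control and viscosity, see \cite{BF1,NM,GVW}.

Section \ref{S2} contains the comparison with the Burgers equation and other tools. The wells are constructed in Section \ref{S3}. Theorems \ref{T1} and \ref{T2} are proved in Sections \ref{S4} and \ref{S5}. Section \ref{S6} collects some comments and questions.

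\section{Preliminaries}\label{S2}

\subsection{The equation on the line}

We extend states and controls to odd $2L$-periodic functions of $x$, and we allow a viscosity $\nu>0$:
\begin{equation}\label{E}
\LL y=f,\qquad \LL:=\partial_t-\nu\partial_x^2+z\partial_x,\qquad z=G*y,\qquad G(x)=\frac{e^{-|x|/\alpha}}{2\alpha}.
\end{equation}
A function $y$ solves \eqref{Ba} if and only if $\nu y(x,\nu t)$ solves \eqref{E} with $f(x,t)=\nu^2(v1_{(a,b)})(x,\nu t)$ and initial state $\nu y_0$.

By \cite[Proposition 1]{AFS}, for $y(0)\in H^1_0(0,L)$ and bounded $f$ there is a unique global solution, continuous in time with values in $H^1_0(0,L)$, and $\|y(t)\|_\infty\le\|y(0)\|_\infty+t\|f\|_\infty$. The energy estimate that gives uniqueness also gives continuous dependence in $L^2$. We have $\|z\|_\infty\le\|y\|_\infty$ and $\|z_x\|_\infty\le\|y\|_\infty/\alpha$. Solutions with $f=0$ will be called \emph{free}; they are smooth after the initial time.

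Given a solution, let $P_{s,t}$ be the evolution operator of the linear equation $\LL u=0$, acting on bounded functions on $\R$. We will use three standard facts about it.

First, let $\mathsf B$ be a Brownian motion and let $X_{s,t}$ be the flow of $dX=z(X,t)\,dt+\sqrt{2\nu}\,d\mathsf B$. Each $X_{s,t}$ is an increasing homeomorphism of $\R$, and
\begin{equation}\label{rep}
P_{s,t}\varphi(x)=\mathbb E\,\varphi\big(X_{s,t}^{-1}(x)\big);
\end{equation}
see for instance \cite{CI}. In particular, $P_{s,t}$ maps nondecreasing functions to nondecreasing functions.

Secondly, if $\varphi$ is odd and $2L$-periodic, then $P_{s,t}\varphi$ vanishes at $0$ and $L$. The maximum principle gives
\begin{equation}\label{dom}
P_{s,t}\varphi\le P_{s,t}\big(\varphi^+1_{(0,L)}\big)\quad\text{in }(0,L).
\end{equation}

Thirdly, if $u$ is bounded, $\LL u=g$ and $|z|\le M$ on $\R\times[s,t]$, then
\begin{equation}\label{grad}
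\|u_x(t)\|_\infty\le C\Big(\frac M\nu\|u\|_\infty+\frac1M\|g\|_\infty+\|u_x(s)\|_\infty\Big),
\end{equation}
and the last term can be omitted if $t-s\ge\nu/M^2$. By scaling, this is the usual parabolic gradient estimate with $\nu=M=1$.

\subsection{A subsolution and a supersolution}

Let $y$ be a free solution. Since $z_xy=\frac12(z^2-\alpha^2z_x^2)_x$, there is an even $2L$-periodic \emph{potential} $Y$, unique up to a constant, with
\begin{equation}\label{Yeq}
Y_x=y,\qquad \LL Y=\tfrac12(z^2-\alpha^2z_x^2).
\end{equation}
Put $\Lambda(x)=\log(1-e^{-|x|/\alpha})$, so that $\Lambda\le0$ and $\|\Lambda\|_{L^1}\le C\alpha$. We define
\[
\Psi=\Lambda*y_x=\int_0^\infty\Lambda'(h)\big(y(x-h,t)-y(x+h,t)\big)\,dh,
\]
\[
Z=G*Y=Y+\alpha^2z_x,\qquad W=Y+\frac\alpha4\Psi .
\]
If $|y|\le M$ and $|y_x|\le N$, the difference in the integral is at most $2\min(M,Nh)$ in absolute value. Hence, with an absolute constant $C$,
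\begin{equation}\label{Edef}
|Z-Y|+|W-Y|\le E:=C\alpha M\log(2+\alpha N/M).
\end{equation}

\begin{propo}\label{P1}
Every free solution satisfies
\begin{equation}\label{key}
\LL\Psi\ge2\alpha z_x^2,\qquad \LL W\ge\tfrac12z^2,
\end{equation}
\begin{equation}\label{HJ}
Z_t-\nu Z_{xx}+\tfrac12Z_x^2\ \le\ 0\ \le\ W_t-\nu W_{xx}+\tfrac12W_x^2 .
\end{equation}
\end{propo}

\begin{proof}
We have
\[
zy-\tfrac12(z^2-\alpha^2z_x^2)=(1-\alpha^2\partial_x^2)(\tfrac12z^2)+\tfrac32\alpha^2z_x^2 .
\]
Convolving \eqref{Yeq} with $G$, we get $Z_t-\nu Z_{xx}+\frac12Z_x^2=-\frac32\alpha^2G*z_x^2\le0$.

To prove the first inequality in \eqref{key}, we can assume by scaling that $\alpha=1$. Fix $(x,t)$ and set $\zeta_\pm(h)=\pm(z(x\pm h,t)-z(x,t))$. Then $y_x(x\pm h,t)=\zeta_\pm'(h)-\zeta_\pm'''(h)$, and the equation gives
\[
\LL\Psi(x,t)=I(\zeta_+)+I(\zeta_-),\qquad I(\zeta):=\int_0^\infty\frac{\zeta\,(\zeta'-\zeta''')}{e^h-1}\,dh .
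\]
Write $r=e^{-h}$ and $\zeta=(1-r)g$. The function $g$ is smooth because $\zeta(0)=0$, and
\[
I(\zeta)=\int_0^\infty g\,\big[-(r-r^2)g'''-3r^2g''+(r+2r^2)g'\big]\,dh .
\]
Integration by parts turns the first term into $\int_0^\infty(2r^2-r)(gg''-\frac12g'^2)\,dh$. With one more integration by parts,
\begin{align*}
I(\zeta)&=\int_0^\infty\big[-(r+r^2)gg''+(\tfrac12r-r^2)g'^2+(r+2r^2)gg'\big]\,dh\\
&=2g(0)g'(0)+\frac32\int_0^\infty rg'^2\,dh .
\end{align*}
Now $g(0)=\zeta'(0)$ and $2g'(0)=\zeta'(0)+\zeta''(0)$, so that $I(\zeta_\pm)\ge z_x^2\pm z_xz_{xx}$. Adding the two inequalities gives $\LL\Psi\ge2z_x^2$.

The second inequality in \eqref{key} follows from the first and \eqref{Yeq}. It implies that $W_t-\nu W_{xx}+\frac12W_x^2\ge\frac12(z-W_x)^2$.
\end{proof}

We will use \eqref{key} together with the following inequality, valid for smooth positive functions $R$ and $g$:
\begin{equation}\label{prod}
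\frac{\LL(R^{1/2}g)}{R^{1/2}g}
=\frac{\LL R}{2R}+\frac{\LL g}{g}+\nu\frac{R_x^2}{4R^2}-\nu\frac{R_xg_x}{Rg}
\ \ge\ \frac{\LL R}{2R}+\frac{\LL g}{g}-\nu\frac{g_x^2}{g^2}.
\end{equation}

\subsection{Comparison with the Burgers equation}

From here to the end of Section \ref{S4}, $\alpha$ is small and
\[
\nu=\alpha^{600},\qquad \ell=\log(1/\alpha).
\]
We write $\negl$ for a quantity that is $O(\alpha^m)$ for every $m$. All constants, and all terms $o(1)$ and $\negl$, are controlled in terms of $a$, $b$, $L$, $T$ and an integer $n$, which will be fixed in Section \ref{S4} as a function of these four numbers.

Given a free solution on $[s,\infty)$ and $t=s+\tau>s$, we set
\[
\Phi_{x}(\xi)=Y(\xi,s)+\frac{(x-\xi)^2}{2\tau},\qquad H(x,t)=\min_{\R}\Phi_x,
\]
\[
U(x,t)=-2\nu\log\Big(\frac1{\sqrt{4\pi\nu\tau}}\int_\R e^{-\Phi_x(\xi)/2\nu}\,d\xi\Big).
\]
This is the Hopf--Cole formula for the solution to $U_t-\nu U_{xx}+\frac12U_x^2=0$, $U(s)=Y(s)$. The next result says that $Y$ stays close to $U$, and that $y(x,t)$ is essentially an average of the values of $y(s)$ at points that almost minimize $\Phi_x$.

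\begin{propo}\label{P2}
Let $y$ be free on $[s,\infty)$, with $|y|\le M$, $|y_x|\le\nu^{-2}$ and $\nu\le M\le1/\nu$. Then
\begin{equation}\label{YU}
|Y-U|+\alpha|\Psi|\le C\alpha M\ell\quad\text{on }\R\times(s,\infty).
\end{equation}
If moreover $1\le\tau\le1/\nu$ and $\mathcal E:=(\alpha M+\nu)\ell$, then, for all $x\in\R$ and $\delta>0$,
\begin{equation}\label{YH}
|Y(x,t)-H(x,t)|\le C\mathcal E,
\end{equation}
\begin{equation}\label{LD}
\big(P_{s,t}1_{\{\Phi_x\ge H(x,t)+\delta\}}\big)(x)\le C\nu^{-1}e^{-\delta/(C\mathcal E)} .
\end{equation}
\end{propo}

\begin{proof}
In \eqref{Edef} we have $E\le C\alpha M\ell$. By \eqref{HJ}, $e^{-W/2\nu}$ is a subsolution and $e^{-Z/2\nu}$ a supersolution of the heat equation. Therefore $W\ge U-E$ and $Z\le U+E$. This gives $|Y-U|\le2E$ and \eqref{YU}.

By periodicity, $H\le\min Y(s)+L^2/(2\tau)$. Hence $\Phi_x(\xi)-H(x,t)\ge((x-\xi)^2-L^2)^+/(2\tau)$. Also, $|\Phi_x'|\le C/\nu$ within distance $1$ of a minimizer. It follows that
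\begin{equation}\label{Lap}
c\nu^2\le\int_\R e^{-(\Phi_x-H)/2\nu}\,d\xi\le\int_\R e^{-(\Phi_x-H)/4\nu}\,d\xi\le C .
\end{equation}
Thus $|U-H|\le C\nu\ell$, and \eqref{YH} follows.

Let $\varphi$ be continuous on $\R$, with $0<\inf\varphi\le\varphi\le1$, and set
\[
q(x,t)=\int_\R\varphi\,e^{-\Phi_x/2\nu}\,d\xi\ \Big/\int_\R e^{-\Phi_x/2\nu}\,d\xi .
\]
As a quotient of two solutions of the heat equation, $q$ satisfies $q_t-\nu q_{xx}+U_xq_x=0$ and $q(s)=\varphi$. The function $R=W-U+2E$ takes values in $[E,5E]$ and, by \eqref{key}, $\LL R\ge\frac12(z-U_x)^2$. Take $g=q^\theta$ with $\theta=\nu/(2\nu+5E)$, and write $\omega=g_x/g$. The right-hand side of \eqref{prod} is at least
\[
\frac{(z-U_x)^2}{4R}+(z-U_x)\omega+\nu\Big(\frac1\theta-2\Big)\omega^2\ge(5E-R)\omega^2\ge0 .
\]
By the maximum principle, $P_{s,t}\varphi\le P_{s,t}(\varphi^\theta)\le\sqrt5\,q(t)^\theta$. Now fix $(x,t)$ and let $\varphi$ decrease to the characteristic function in \eqref{LD}. By \eqref{Lap}, the limit of $q(x,t)$ is at most $C\nu^{-2}e^{-\delta/4\nu}$. Since $\theta\le1/2$, we obtain \eqref{LD}.
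\end{proof}

\subsection{Two ways of using the control}

Put $x_0=(a+b)/2$ and $\eta=(b-a)/4$. Fix $\chi\in C_c^\infty(a,b)$, with $0\le\chi\le1$ and $\chi=1$ on $[x_0-\eta,x_0+\eta]$. A short and strong control can replace the state on this interval by a prescribed profile.

\begin{lemma}\label{reset}
Assume that $\|y(s)\|_\infty\le C$ and $\|y_x(s)\|_\infty\le C/\nu$. Let $\phi\in C^2([0,L])$ satisfy $\|\phi^{(j)}\|_\infty\le C\alpha^{-1}\nu^{-j}$ for $j=0,1,2$. There is a control $f$ on $(a,b)\times(s,s+\nu^2)$, with $\|f\|_\infty\le\nu^{-3}$, such that
\[
y(s+\nu^2)=\chi\phi+(1-\chi)\tilde u,\qquad \|\tilde u-y(s)\|_\infty=o(1),\qquad\|\tilde u_x\|_\infty\le\frac C{\alpha\nu}.
\]
The final state depends continuously on $\phi$, for the $L^2$ norms.
\end{lemma}

\begin{proof}
Let $\vartheta(t)=(t-s)/\nu^2$ and solve, with Dirichlet conditions,
\[
\LL u=0,\qquad u(s)=y(s),\qquad z=G*y,\qquad y=u+\vartheta\chi(\phi-u).
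\]
This differs from the free equation only by a bounded affine map inside the filter. Existence, uniqueness and continuous dependence follow from the same fixed point argument and energy estimate as in \cite[Proposition 1]{AFS}. We have $|u|\le C$ and $|z|\le C/\alpha$. Then \eqref{grad} gives $|u_x|\le C/(\alpha\nu)$, and \eqref{rep} gives
\[
|u(t)-u(s)|\le C\nu^{-1}(\nu^2/\alpha+\nu^{3/2})=o(1).
\]
Finally,
\[
f=\LL y=\nu^{-2}\chi(\phi-u)+\vartheta\big[\chi\LL\phi+(\phi-u)\LL\chi-2\nu\chi'(\phi-u)_x\big]
\]
is supported in $(a,b)$ and bounded by $C\alpha^{-1}\nu^{-2}\le\nu^{-3}$.
\end{proof}

The last step of the control will be provided by the following known result.

\begin{thm}[{\cite[Theorem 1]{AFS}}]\label{local}
For every $T>0$ there are $\delta_T>0$ and $C>0$, independent of $\alpha$, such that every $y_0\in H^1_0(0,L)$ with $\|y_0\|_\infty\le\delta_T$ is driven to zero at time $T$, in \eqref{Ba}, by a control with $\|v\|_\infty\le C$.
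\end{thm}

\section{Wells far from the control domain}\label{S3}

Let $n\ge2$ and $x_i=(i-\frac12)L/n$ for $1\le i\le n$. In this section we create a well of the potential near each $x_i$, with a depth governed by a parameter $k_i$.

\begin{propo}\label{P3}
There is $\gamma\in(0,1/3]$, with $600/\gamma\in\mathbb N$, such that the following holds for small $\alpha$. Let $y(0)\in H^1_0(0,L)$ with $\|y(0)\|_\infty\le\nu/\alpha$. For each $k\in[40,200]^n$ there is a control $f$ for \eqref{E}, supported in $(a,b)\times(0,s_0)$ and bounded by $\nu^{-3}$, where $s_0\le C$ is independent of $k$, such that:
\begin{itemize}
\item[a)] $y(s_0)$ depends continuously on $k$ in $L^2(0,L)$, $\|y(s_0)\|_\infty\le\alpha^{3\gamma-1}$, and $|y_x|\le\nu^{-2}$ for $t\ge s_0$.
\item[b)] There are intervals $J_i\subset[x_i-C\alpha^{1/2},x_i+C\alpha^{1/2}]$, on each of which $y(s_0)$ differs from a nondecreasing function by $\negl$.
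\item[c)] A primitive $Y$ of $y(s_0)$ satisfies $|Y|\le C$ on $[0,L]\setminus\bigcup_iJ_i$ and
\[
-\tfrac12k_i\ell-C\le\min_{J_i}Y\le-\tfrac18k_i\ell+C .
\]
\end{itemize}
\end{propo}

\begin{proof}
Recall that $x_0$ is the center of the control domain. For $0\le i\le n$, put
\[
t_1=\frac{3L}\eta,\qquad V_i=\frac{x_i-x_0}{1+t_1},\qquad a_i(t)=x_0+(1+t)V_i .
\]
Then $V_0=0$, $|V_i|<\eta/3$ and $a_i(t_1)=x_i$. Fix $\rho\in(0,\eta/8)$ so small that all the $x_i$ lie in $(9\rho,L-9\rho)$ and that $|V_i-V_j|>8\rho$ whenever $V_i\ne V_j$.

\smallskip
\textsc{Step 1: An outward flow.}
Let $\psi\in C_c^\infty(x_0-\eta/2,x_0+\eta/2)$ satisfy $\psi\le0$ and $\psi(x_0)=-L^2$, and extend it to an even $2L$-periodic function. After a free evolution of duration $\nu$, \eqref{grad} allows us to apply Lemma \ref{reset} with $\phi=\psi'$. At the resulting time $s$ we have $y(s)=\psi'+o(1)$, and we can take $Y(s)=\psi+o(1)$.

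Let the system evolve freely for one unit of time. Fix $x\in[0,L]$ and apply \eqref{LD} with $M=C$ and $\delta=\alpha^{1/2}$. If $\Phi_x(\xi)<H(x,s+1)+\delta$, then $\xi$ minimizes $\psi(\xi)+\frac12(x-\xi)^2$ up to $o(1)$. This function has a bounded second derivative and its minimum is at most $-L^2/2$. Hence
\[
\psi(\xi)<0,\qquad y(\xi,s)=\psi'(\xi)+o(1)=x-\xi+o(1).
\]
If $x\in[\rho,L-\rho]$, then also $\xi\in(0,L)$, because replacing a point of $(0,L)\cap\operatorname{supp}\psi$ by a reflected or translated copy increases $(x-\xi)^2$ by at least $4\rho\eta$. Thus $|\xi-x_0|\le\eta/2$. Near the endpoints we use \eqref{dom}, for $y$ and for $-y$, to discard the points $\xi\notin(0,L)$. We obtain, at time $s+1$,
\begin{equation}\label{out}
\begin{array}{ll}
y\le-\eta/2+o(1)\ \text{ on }[\rho,x_0-\eta],& y\le o(1)\ \text{ on }[0,\rho],\\[2pt]
y\ge\eta/2-o(1)\ \text{ on }[x_0+\eta,L-\rho],& y\ge-o(1)\ \text{ on }[L-\rho,L].
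\end{array}
\end{equation}
Furthermore, $|y|\le C$ and $|y_x|\le C/\nu$ at that time.

\smallskip
\textsc{Step 2: The packets.}
Let $\phi_0$ be smooth and nondecreasing, equal to $-\eta/3$ on $[0,x_0-\eta]$, to $\eta/3$ on $[x_0+\eta,L]$, and to $V_i$ on $[a_i(0)-4\rho,a_i(0)+4\rho]$ for $0\le i\le n$. Let $F$ be smooth and nondecreasing, with $F=0$ on $(-\infty,-1]$ and $F-\frac12$ odd. Put $p_0=2\alpha^2/t_1$ and, for $1\le i\le n$,
\[
w_i^0(x)=\frac1\alpha\Big[2F\Big(\frac x{\alpha^{k_i}}\Big)-F\Big(\frac{x+\alpha p_0}\nu\Big)-F\Big(\frac{x-\alpha p_0}\nu\Big)\Big].
\]
Outside three thin \emph{layers}, this odd function equals $-1/\alpha$ on $(-\alpha p_0,0)$, $1/\alpha$ on $(0,\alpha p_0)$ and $0$ elsewhere.

Apply Lemma \ref{reset} with $\phi=\phi_0+\sum_{i\ge1}w_i^0(\cdot-a_i(0))$. This is the last use of the control in this proof, and the continuity in $k$ follows from the lemma. We take the end of this action as a new origin of time. Then
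\[
y(0)=\bar y_0+\sum_{i=1}^nw_i^0(\cdot-a_i(0))\quad\text{on }[0,L],
\]
where $|\bar y_0|\le C$ and $|\bar y_0'|\le C/(\alpha\nu)$. By \eqref{out}, for $0\le i\le n$,
\begin{equation}\label{ord}
\begin{array}{ll}
\bar y_0\le V_i\ \text{ on }[\rho,a_i(0)+4\rho],&\bar y_0\ge V_i\ \text{ on }[a_i(0)-4\rho,L-\rho],\\[2pt]
\bar y_0\le o(1)\ \text{ on }[0,x_0+4\rho],&\bar y_0\ge-o(1)\ \text{ on }[x_0-4\rho,L].
\end{array}
\end{equation}
For all $t\ge0$ we have $|y|\le2/\alpha$ and, by \eqref{grad}, $|y_x|\le\nu^{-2}$. We will prove the remaining assertions at the time
\[
t_2=t_1+\alpha^{3/2}.
\]

\smallskip
\textsc{Step 3: Each packet travels in a constant state.}
By a \emph{path} we mean a continuous function $X$ such that
\[
\Big|X(t)-X(0)-\int_0^tz(X(s),s)\,ds\Big|\le\nu^{1/3}\qquad(0\le t\le t_2).
\]
Let $\Omega$ be the event that $\sqrt{2\nu}\,|\mathsf B|\le\nu^{1/3}$ on $[0,t_2]$. Its complement has probability $\negl$, and on $\Omega$ all the trajectories of the stochastic flow are paths. Thus, up to an error $\negl$, we can replace $\mathbb E$ in \eqref{rep} by the conditional expectation $\mathbb E_\Omega$.

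We claim that all paths satisfy, on $[0,t_2]$,
\begin{equation}\label{boot}
\left\{\begin{array}{l}
X(0)\le\rho\ \Rightarrow\ X(t)\le2\rho,\qquad X(0)\ge L-\rho\ \Rightarrow\ X(t)\ge L-2\rho,\\[2pt]
\pm(X(0)-a_i(0))\ge4\rho\ \Rightarrow\ \pm(X(t)-a_i(t))\ge3\rho\quad(0\le i\le n),\\[2pt]
X(0)-a_i(0)\in\operatorname{supp}w_i^0\ \Rightarrow\ |X(t)-a_i(t)|\le\rho\quad(1\le i\le n).
\end{array}\right.
\end{equation}
In a time $h$, a path moves by at most $2h/\alpha+2\nu^{1/3}$. Therefore we can argue by continuation: we assume \eqref{boot} on some interval $[0,t^*]\subset[0,t_2]$ and show that it holds there with the tolerance $\rho$ replaced by $o(1)$. The same kind of continuation will be used for the other bounds on paths below.

Let $\bar y=P_{0,t}\bar y_0$. By \eqref{rep}, the last line of \eqref{boot} and the symmetries of $z$, we have $y=\bar y+\negl$ at the points of $[0,L]$ outside the strips $|x-a_i(t)|\le\rho$, $i\ge1$. The first two lines of \eqref{boot} and the first line of \eqref{ord} give
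\[
\bar y\le V_i+\negl\ \text{on }(2\rho,a_i(t)+3\rho),\qquad \bar y\ge V_i-\negl\ \text{on }(a_i(t)-3\rho,L-2\rho).
\]
Using also \eqref{dom} and the second line of \eqref{ord}, we get $\bar y\le o(1)$ on $(0,x_0+3\rho)$ and $\bar y\ge-o(1)$ on $(x_0-3\rho,L)$. Since $G$ decays exponentially, it follows that
\[
z\le o(1)\ \text{on }[\rho,2\rho],\qquad z\ge-o(1)\ \text{on }[L-2\rho,L-\rho],
\]
\[
\pm(z-V_i)\ge-o(1)\quad\text{where}\quad3\rho\le\pm(x-a_i(t))\le4\rho .
\]
A path can thus advance only $o(1)$ across these zones in the forbidden direction. This improves the first two lines of \eqref{boot}. The third line is improved in Step 4.

Fix $i\ge1$ and write $k=k_i$. Unless otherwise stated, we now work in the frame moving with $a_i(t)$. That is, we replace $y$, $z$ and $Y$ by
\[
y(x+a_i(t),t)-V_i,\qquad z(x+a_i(t),t)-V_i,\qquad Y(x+a_i(t),t)-V_ix-\tfrac12V_i^2t .
\]
This preserves \eqref{E}, \eqref{Yeq} and Proposition \ref{P1}. Put
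\[
w(x,t)=\mathbb E_\Omega\,w_i^0\big(X_{0,t}^{-1}(x)\big),\qquad A(x,t)=\int_{-\infty}^xw(\xi,t)\,d\xi .
\]
Then $|w|\le1/\alpha$, $w$ is supported in $[-\rho,\rho]$ and $y=w+\negl$ for $|x|<3\rho$. Consequently,
\begin{equation}\label{zw}
z=G*w+\negl,\qquad z_x=G'*w+\negl\qquad(|x|\le2\rho).
\end{equation}
Moreover,
\begin{equation}\label{wx}
w_x=\alpha^{-1}(2\mu_0-\mu_--\mu_+),
\end{equation}
where $\mu_-(t)$, $\mu_0(t)$, $\mu_+(t)$ are probability measures carried by the positions of the paths issued from the left, central and right layers.

For $3\rho/2\le|x|\le2\rho$, the functions $y$, $z$ and $z_x$ are $\negl$. Testing \eqref{Yeq} against a fixed bump function in each of these two intervals, we see that $Y$ changes there only by $\negl$. Since $w_i^0$ has zero mean, we can normalize $Y$ so that
\begin{equation}\label{YA}
Y=A+\negl\quad(|x|\le2\rho),\qquad\int_\R w\,dx=\negl .
\end{equation}

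\smallskip
\textsc{Step 4: The packet opens at time $t_1$.}
Let $\xi_-<\xi_0<\xi_+$ solve $\xi'=z(\xi,t)$, with initial values $-\alpha p_0$, $0$ and $\alpha p_0$. Put $p_\pm=|\xi_\pm-\xi_0|/\alpha$ and $p=p_+$. Let $\sigma(t)$ be the supremum of the distances between a path issued from one of the three layers and the corresponding $\xi_j$. We work as long as
\[
\sigma\le\alpha^{10}\quad\text{and}\quad p\le p_*:=k\ell/8 .
\]

By \eqref{wx}, $w$ is within $4\sigma/\alpha$, in $L^1$, of $\alpha^{-1}(1_{(\xi_0,\xi_+)}-1_{(\xi_-,\xi_0)})$. Convolving this step function with $G$ and using \eqref{zw}, we find
\[
p_\pm'=\frac{(1-e^{-p_+})(1-e^{-p_-})}{2\alpha^2}+O(\alpha^7),\qquad \xi_0'=\frac{e^{-p_-}-e^{-p_+}}{2\alpha}+O(\alpha^8).
\]
The main term in $p_\pm'$ is at least $c\alpha^2$ while $p_\pm\ge p_0$. Hence both gaps increase, $p_-=(1+O(\alpha^5))p$, $\xi_0=O(\alpha^4)$ and
\begin{equation}\label{ode}
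p'=(1+O(\alpha^5))\,\frac{(1-e^{-p})^2}{2\alpha^2}.
\end{equation}

Next, $|G'*w|\le\min\big(\|w\|_\infty/\alpha,\ \|w\|_{L^1}/(2\alpha^2)\big)$. For $|x|\le2\rho$, this gives
\[
|z_x|\le(1+o(1))\frac{\min(1,p)}{\alpha^2}\le\frac{4p'}{1-e^{-p}}=4\frac d{dt}\log(e^p-1),
\]
where we used $\min(1,p)\le1.6\,(1-e^{-p})$. Since $\nu^{1/3}\le\alpha^k$ and $k\ge40$, Gronwall's Lemma yields
\[
\sigma\le2\alpha^k(e^p/p_0)^4\le C\alpha^{k/2-8}\le C\alpha^{12}.
\]
So the restriction $\sigma\le\alpha^{10}$ is never reached. The estimates hold up to $t^*$, or up to the time $t_e$ at which $p=p_*$. In the latter case, \eqref{ode} gives
\[
t_e=(1+O(\alpha^5))\,2\alpha^2\int_{p_0}^{p_*}\frac{dp}{(1-e^{-p})^2}=t_1+O(\alpha^2\ell).
\]

Paths with the same perturbation do not cross. Thus, up to $\min(t^*,t_e)$, all paths issued from $\operatorname{supp}w_i^0$ satisfy $|X|\le C\alpha\ell$. Between $t_e$ and $t_2$ they move by at most $C\alpha^{1/2}$. This improves the third line of \eqref{boot}. We conclude that \eqref{boot} holds on $[0,t_2]$, that $t_e$ is reached, and that
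\begin{equation}\label{size}
|\xi_\pm|\le C\alpha^{1/2}\ \text{on }[0,t_2],\qquad|\xi_\pm(t_e)|\le C\alpha\ell,\qquad A(0,t_e)=-\tfrac18k\ell+o(1).
\end{equation}

\smallskip
\textsc{Step 5: Shape and depth of the well.}
After $t_e$ the central layer may spread, but the outer layers remain thin. Indeed, assume that the paths issued from them stay within $\alpha^8$ of $\xi_\pm$, and put $J(t)=[\xi_-+\alpha^8,\xi_+-\alpha^8]$. By \eqref{wx} and \eqref{YA},
\begin{equation}\label{convex}
A\ \text{is convex on }J(t),\qquad|A|\le C\alpha^7\ \text{outside }J(t),\qquad A\le C\alpha^7\ \text{on }\R .
\end{equation}
For $|x-\xi_\pm|\le\alpha^8$ we deduce that
\[
z_x=\alpha^{-2}(G*A-A)+\negl\le C\alpha^5 .\]
This one-sided bound and Gronwall's Lemma keep the paths within $C\alpha^{10}$ of $\xi_\pm$. Hence the assumption and \eqref{convex} hold on $[t_e,t_2]$. Assertion b) follows, with $J_i=a_i(t_2)+J(t_2)$.

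We have $Z_t-\nu Z_{xx}\le0$, $|Z_x|\le C/\alpha$ and $|Z-Y|\le C$. Therefore $Z(0,t)\le Z(0,t_e)+C\sqrt\nu/\alpha$ and, by \eqref{size},
\begin{equation}\label{deep}
A(0,t)\le-\tfrac18k\ell+C\le-4\ell\qquad(t_e\le t\le t_2).
\end{equation}

For a lower bound we return briefly to the original frame, where we can take $|Y(0)|\le C$. By \eqref{YU} and \eqref{Edef}, $|W|\le C\ell$. Consider $\Psi(0)$ on $[a_i(0)-4\rho,a_i(0)+4\rho]$. The function $\bar y_0$ contributes $O(\ell)$ to it, and the other packets contribute $\negl$. The outer layers of the $i$-th packet give a nonnegative contribution, because $\Lambda\le0$. The central layer contributes at least $-2k\ell/\alpha$, because $\mu_0(0)$ has a density bounded by $C\alpha^{-k}$. Thus $W(0)\ge-k\ell/2-C$ on that interval.

Since $\LL W\ge0$, \eqref{rep} and \eqref{boot} give $W\ge-k\ell/2-C$ for $|x-a_i(t)|<3\rho$. On the other hand,
\[
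G*W-Y=\alpha^2z_x+\tfrac\alpha4\,\Lambda*z_x=O(1).
\]
The potentials in the two frames differ by $O(1)$ on the strip, so we obtain
\begin{equation}\label{shallow}
A\ge-\tfrac12k\ell-C\qquad(t_e\le t\le t_2).
\end{equation}
On $[0,L]$, $y$ is the sum of the bounded function $\bar y$, the $n$ packets and a term $\negl$. Assertion c) now follows from \eqref{convex}, \eqref{deep} and \eqref{shallow}.

\smallskip
\textsc{Step 6: The amplitude decreases.}
We work again in the moving frame, with $t\in[t_e,t_2]$. Let $d=\alpha^{7/8}$. By \eqref{convex} and \eqref{shallow}, $|y|\le C\ell/d$ at the points of $[-\rho,\rho]$ whose distance to $\xi_-$ and $\xi_+$ is at least $d$. It remains to estimate $y$ near $\xi_+$; the argument for $\xi_-$ is symmetric.

By \eqref{deep}, \eqref{convex} and $|w|\le1/\alpha$, we have $0\in J(t)$ and $\xi_+\ge3\alpha\ell$. For $\alpha^8\le h\le\xi_+$, convexity gives $A(\xi_+-h,t)\le-4\ell(h-\alpha^8)/\xi_++C\alpha^7$. Therefore
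\begin{equation}\label{speed}
\xi_+'=\frac1{2\alpha^2}\int_0^\infty e^{-h/\alpha}\big(A(\xi_++h,t)-A(\xi_+-h,t)\big)\,dh+\negl\ \ge\ \frac{\ell}{\xi_+}.
\end{equation}
In particular, $\xi_+(t_2)\ge\alpha^{3/4}$, and $\xi_+(t')=2d$ for some $t'\in(t_e,t_2)$.

Consider the region $\mathcal D=\{|x-\xi_+(t)|\le d,\ t'\le t\le t_2\}$, where $x\ge\xi_+/2$. Add a constant to $W$ to obtain a function $R$ with $\ell\le R\le C_1\ell$ in $\mathcal D$, where $C_1\ge1$. For $\theta=1/(32C_1)$, put
\[
g(x,t)=\Big(\frac{3d}x\Big)^{2\theta}\exp\Big(\theta\int_{t'}^t\frac{\ell\,ds}{\xi_+(s)^2}\Big).
\]
Since $\LL R\ge z^2/2$, the right-hand side of \eqref{prod} is at least
\[
\frac{z^2}{4R}-\frac{2\theta z}x+\frac{\theta\ell}{\xi_+^2}-\frac{10\,\theta\nu}{x^2}
\ \ge\ \frac\theta{\xi_+^2}\big(\ell-16\theta R-40\nu\big)\ \ge\ 0 .
\]
We have $g\ge1$ at time $t'$, and $|y|\le C\ell/d$ on the lateral boundary of $\mathcal D$. The maximum principle gives
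\[
|y|\le C\ell/d+C\alpha^{-1}(R/\ell)^{1/2}g\quad\text{in }\mathcal D.
\]
By \eqref{speed}, the integral in $g$ is at most $\log(\xi_+/2d)$. At time $t_2$ we thus have $g\le C(d/\xi_+)^\theta\le C\alpha^{\theta/8}$.

Altogether, $\|y(t_2)\|_\infty\le C\ell\alpha^{-7/8}+C\alpha^{\theta/8-1}$ on the whole interval. This proves a), for any sufficiently small $\gamma$.
\end{proof}

\section{Null controllability at polynomial cost}\label{S4}

This section contains the proof of Theorem \ref{T1}. We apply Proposition \ref{P3} to the rescaled initial state $\nu y_0$ and let the solution evolve freely after $s_0$.

Let $\Delta=\{\lambda\in[0,1]^n:\sum_i\lambda_i=1\}$. For $\lambda\in\Delta$, we choose
\[
k_i=40+160\,\lambda_i/\max_j\lambda_j .
\]
Let $\mathcal A_\lambda$ be the set of the points $\pm x_i+2mL$ with $\lambda_i>0$ and $m\in\mathbb Z$.

The first task is to show that the lowest points of $Y$ remain near $\mathcal A_\lambda$ until the amplitude has become moderate. The constant state and the wells are still very large in the original variables, so this is done in several steps. Put $\beta=\alpha^\gamma$, and define the integer $\kappa$ by $\nu=\beta^{\kappa+1}$. For $0\le j\le\kappa$, let
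\[
s_j=s_0+\beta^{-1}+\dots+\beta^{-j},\qquad r_j=10^{-j}/\ell,
\]
\[
\Sigma_j=\{x\in\R:\ Y(x,s_j)\le\min Y(s_j)+r_j^2\beta^j\}.
\]

\begin{lemma}\label{relax}
For $0\le j\le\kappa$, uniformly in $\lambda\in\Delta$:
\begin{itemize}
\item[i)] $|y(s_j)|\le\beta^{j+3}/\alpha$ on $\Sigma_j$, and $|y(s_j)|\le2\beta^{j+2}/\alpha$ on $\R$.
\item[ii)] $y(x',s_j)\ge y(x,s_j)-\negl$ whenever $x,x'\in\Sigma_j$ and $0\le x'-x\le r_j$.
\item[iii)] Every point of $\Sigma_j$ is at distance $o(1)$ from $\mathcal A_\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $j=0$ and use the normalization of Proposition \ref{P3}. One of the $k_i$ equals $200$, so that $\min Y(s_0)\le-25\ell+C$. If $\lambda_i=0$, then $k_i=40$ and $Y(s_0)\ge-20\ell-C$ on $J_i$. Hence $\Sigma_0\cap[0,L]$ is contained in the union of the $J_i$ with $\lambda_i>0$. The three assertions follow from Proposition \ref{P3} and the symmetries of $y$.

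Assume that they hold for some $j<\kappa$. Write
\[
s=s_j,\qquad t=s_{j+1},\qquad\tau=\beta^{-j-1},\qquad r=r_{j+1},\qquad\delta=r^2/\tau,
\]
and normalize $Y$ by $\min Y(s)=0$. We apply Proposition \ref{P2} with $M=2\beta^{j+2}/\alpha$. Since $\mathcal E\le3\beta^{j+2}\ell$, we have $\delta/\mathcal E\ge c/(\beta\ell^3)$. Therefore $|Y(t)-H(t)|\le\delta/4$, and the right-hand side of \eqref{LD} is $\negl$. Let
\[
\Gamma_x=\{\xi\in\R:\ \Phi_x(\xi)<H(x,t)+\delta\}.
\]
Up to $\negl$, the value at $x$ of $P_{s,t}\varphi$ depends only on the restriction of $\varphi$ to $\Gamma_x$, for any $\varphi$ bounded by $M$.

For every $x$ we have $Y(s)\le L^2/(2\tau)+\delta\le r_j^2\beta^j$ on $\Gamma_x$. Thus $\Gamma_x\subset\Sigma_j$, and $|y(x,t)|\le\beta^{j+3}/\alpha+\negl$. This is the second part of i).

Now let $x\in\Sigma_{j+1}$. Since $\min H(t)=0$, we have $H(x,t)\le2\delta$, so a minimizer of $\Phi_x$ lies within $2r$ of $x$. Using this point as a competitor, we find $H(x',t)\le5\delta$ for $|x'-x|\le r$. For these $x'$, it follows that
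\[
\Gamma_{x'}\subset\Gamma:=\Sigma_j\cap[x-5r,x+5r].
\]
In particular, $\Gamma$ is not empty, which proves iii).

The diameter of $\Gamma$ is at most $r_j$. By ii) at step $j$, the nondecreasing function
\[
\varphi(\xi)=\max\{y(\xi',s):\ \xi'\in\Gamma,\ \xi'\le\max(\xi,\min\Gamma)\}
\]
equals $y(s)+\negl$ on $\Gamma$. Hence $y(t)=P_{s,t}\varphi+\negl$ on $[x-r,x+r]$. As $P_{s,t}\varphi$ is nondecreasing, we obtain ii).

Finally, the oscillation of $Y(t)$ on $[x-r,x+r]$ is at most $6\delta$. Together with this approximate monotonicity, it gives
\[
|y(x,t)|\le6\delta/r+\negl\le\beta^{j+1}\le\beta^{j+4}/\alpha ,
\]
which is the first part of i).
\end{proof}

We now balance the wells. Let $m_\lambda$ be the probability measure on $(0,L)$ with density proportional to $e^{-Y(x,s_\kappa)/2\nu}$. The maximum of this density is at most $C\nu^{-2}$, because $|Y_x|\le1/\nu$. Since $r_\kappa^2\beta^\kappa/\nu=r_\kappa^2/\beta$, the complement of $\Sigma_\kappa$ has $m_\lambda$-measure $\negl$.

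Let $I_i=((i-1)L/n,iL/n)$, and consider the continuous mapping
\[
\mathcal M:\Delta\to\Delta,\qquad\mathcal M(\lambda)=\big(m_\lambda(I_1),\dots,m_\lambda(I_n)\big).
\]
By Lemma \ref{relax}, $\lambda_i=0$ implies $m_\lambda(I_i)<1/n$. Thus, for $\lambda\in\partial\Delta$, the segment joining $\lambda$ to $\mathcal M(\lambda)$ avoids the barycenter of $\Delta$. By the homotopy invariance of the Brouwer degree, there is $\lambda\in\Delta$ such that
\begin{equation}\label{bal}
m_\lambda(I_i)=1/n\qquad(1\le i\le n).
\end{equation}
We fix such a $\lambda$.

Put $t'=s_\kappa+T/(4\nu)$ and $t''=s_\kappa+T/(2\nu)$, and let $U$ be the function of Proposition \ref{P2} with $s=s_\kappa$. Let $\mathcal N_\tau$ be the Neumann heat kernel of $(0,L)$. After adding a constant to $Y$, we have
\[
e^{-U(x,t)/2\nu}=L\int_0^L\mathcal N_{\nu(t-s_\kappa)}(x,\xi)\,dm_\lambda(\xi).
\]
If $m_\lambda$ is replaced by the uniform measure, the right-hand side equals $1$. By \eqref{bal}, it therefore differs from $1$ by at most $C_*/n$ for $t\in[t',t'']$, where $C_*$ depends only on $L$ and $T$. We now fix $n\ge2$, depending only on $a$, $b$, $L$ and $T$, so that
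\[
C_*/n\le1/2,\qquad 20\,C_*/(n\sqrt T)\le\delta_{T/4},
\]
with $\delta_{T/4}$ as in Theorem \ref{local}. Then $|U|\le4\nu C_*/n$ on $[t',t'']$.

By Lemma \ref{relax}, we can use \eqref{YU} with $\alpha M=2\beta^{\kappa+2}=2\beta\nu$. Its right-hand side is then $o(\nu)$. For small $\alpha$, we deduce that
\[
|Y|\le\eps,\qquad\alpha|\Psi|\le\eps\quad\text{on }\R\times[t',t''],\qquad\text{where }\eps:=5\nu C_*/n .
\]

It remains to pass from $Y$ to $y$. From \eqref{Yeq} and \eqref{key}, we have $|\LL Y|\le\LL(Y+\frac\alpha2\Psi)$. Also, $\LL(Y^2)=2Y\LL Y-2\nu y^2$ and $\LL(y^2)\le0$. Hence
\[
\LL\Big(2\nu(t-t')y^2+Y^2-2\eps\big(Y+\tfrac\alpha2\Psi\big)\Big)\le0\quad\text{on }\R\times[t',t''].
\]
The maximum principle gives $\frac T2\,y(x,t'')^2\le7\eps^2$, so that $\|y(t'')\|_\infty\le\nu\,\delta_{T/4}$.

Let us return to the variables of \eqref{Ba}. The control used so far is bounded by $\nu^{-5}=\alpha^{-3000}$ and vanishes after the time $\nu s_0\le C\alpha^{600}$. At the time $\nu t''=T/2+o(1)$, the state belongs to $H^1_0(0,L)$ and is bounded by $\delta_{T/4}$. By Theorem \ref{local}, a control bounded independently of $\alpha$ drives it to zero in a further time $T/4$. We then set $v=0$ until $T$. This proves Theorem \ref{T1}. \qed

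\section{A lower bound for the cost}\label{S5}

In this section we prove Theorem \ref{T2}, and we take $\nu=1$. The argument combines Proposition \ref{P1} with the positivity obstruction of \cite{GI,LTZ}.

By symmetry, we can assume that $y_0$ does not vanish identically in $(0,a)$. Put $Y_0(x)=\int_0^xy_0$, and fix $0<l_0<l_1<l<a$ such that $Y_0$ is not constant on $[0,l_0]$. Let $T\le1$ and $\eps\in(0,1)$. Assume that, along a sequence $\alpha\to0^+$, there are null controls with $\|v\|_\infty\le\eps/\alpha$. We will reach a contradiction if $T$ and $\eps$ are below thresholds that depend only on $y_0$ and $a$.

For small $\alpha$ we have $|y|\le M:=2\eps/\alpha$. Put $t_0=M^{-2}$. By \eqref{grad}, $|y_x|\le CM^2$ for $t\ge t_0$. By \eqref{rep}, Duhamel's formula and the uniform continuity of $y_0$, $y(t_0)\to y_0$ uniformly.

Define $Y$ as in \eqref{Yeq}, with the term $\int_0^xf$ added on the right-hand side and with $Y(0,t_0)=0$. By \eqref{Edef},
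\[
|Z-Y|+|W-Y|\le C\eps\quad\text{for }t\ge t_0.
\]
In the computations of Proposition \ref{P1}, the control adds to the equations for $Z$ and $W$ the terms
\[
G*\int_0^xf\qquad\text{and}\qquad\int_0^xf+\frac\alpha4\int_0^\infty\Lambda'(h)\big(f(x-h,t)-f(x+h,t)\big)\,dh .
\]
Since $f=0$ on $(-a,a)$, these terms are exponentially small on $[-l,l]$.

Let $u$ solve the heat equation in $(-l,l)\times(t_0,T)$, with $u=e^{-Y/2}$ on the parabolic boundary. Comparison with $e^{-Z/2}$ and $e^{-W/2}$ gives, for small $\alpha$ and an absolute constant $C_0$,
\[
|\log u+Y/2|\le C_0\eps .
\]
(The comparison can be made for smooth controls with the same bound and support, and then extended by approximation.) Since $y(T)=0$, the function $Y(T)$ is constant. Thus, for some $m>0$,
\begin{equation}\label{flat}
me^{-C_0\eps}\le u(x,T)\le me^{C_0\eps}\qquad(|x|\le l).
\end{equation}

Write $u=u_1+u_2$, where $u_1\ge0$ has zero lateral data and $u_2\ge0$ has zero initial data. As $u$ is even, the method of images gives
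\[
u_2(x,T)=\int_{t_0}^TQ(x,T-t)\,u(l,t)\,dt,
\]
\[
Q(x,\tau)=\sum_{j\ge0}\sum_\pm(-1)^j\,\frac{(2j+1)l\pm x}{\sqrt{4\pi\tau^3}}\,e^{-((2j+1)l\pm x)^2/4\tau}.
\]
Hence $Q(x,\tau)\le\varpi(T)Q(l_1,\tau)$ for $|x|\le l_0$ and $0<\tau\le T$, where $\varpi(T)\to0$ as $T\to0$. It follows that $u_2(x,T)\le\varpi(T)u(l_1,T)$ for $|x|\le l_0$. With \eqref{flat}, we get
\[
\min_{[0,l_0]}u_1(T)\ \ge\ \big(e^{-2C_0\eps}-\varpi(T)\big)\max_{[0,l_0]}u_1(T).
\]

Letting $\alpha\to0^+$, we obtain the same inequality for the solution to the Dirichlet heat equation in $(-l,l)$ with initial state $e^{-Y_0/2}$. As $T\to0$, this solution converges uniformly on $[0,l_0]$ to $e^{-Y_0/2}$, which is not constant there. So the inequality is false when $\eps$ and $T$ are small enough. This proves Theorem \ref{T2}. \qed

\section{Additional comments and questions}\label{S6}

\subsection{The optimal exponent}
Theorems \ref{T1} and \ref{T2} leave a large gap between the exponents $1$ and $3000$. The upper one comes from generous choices of $k$ and $\nu$ in Section \ref{S3}. We do not know whether $\log\mathcal K_\alpha(y_0,T)/\log(1/\alpha)$ has a limit for small $T$, nor whether such a limit would be independent of $y_0$. We have also made no attempt to estimate $\alpha_0$, and values of $\alpha$ above $\alpha_0$ are not considered here.

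\subsection{Controllability in the limit}
According to \cite[Theorem 3]{AFS}, bounded null controls for \eqref{Ba} converge, along a subsequence, to a null control for the Burgers equation. The controls of Theorem \ref{T1} are bounded outside an initial time interval of length $O(\alpha^{600})$. Thus the passage to the limit can fail only because of an initial layer, in which the state is modified throughout $(0,L)$.

The logarithm in \eqref{YU} is what makes this possible. In Section \ref{S3} we have $\alpha M=O(1)$, and the Burgers potential $U$ issued from the state with packets stays bounded. Meanwhile, $Y$ develops wells of depth comparable to $\log(1/\alpha)$. In particular, the factor $\ell$ cannot be removed from \eqref{YU}.

\subsection{Boundary controls and higher dimensions}
The distributed control was used to prescribe the state exactly on a small interval. It would be interesting to know whether suitable packets can be injected through one endpoint by a single boundary control of polynomial size.

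Proposition \ref{P1} relies on the one-dimensional setting and on the Helmholtz filter. We do not know whether the cost remains polynomial for other filters, or for multidimensional versions of \eqref{Ba}.

\end{document}
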